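# A SHORT CONVERGENCE PROOF FOR SHARPNESS-AWARE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Bilevel Optimization (SABO) is a first-order penalty method for bilevel problems whose inner objective satisfies the Polyak–Łojasiewicz (PL) condition. We give a short, self-contained proof of its convergence theorem. The inner optimality gap is nonnegative and has a quadratic upper model, so it controls its own gradient. This removes quadratic growth, distances to solution sets, and Lipschitz continuity of the value-function gradient from the analysis. The theorem needs one correction: a two-dimensional example violates the printed inequality at the largest permitted step sizes. With a corrected smoothness constant, our proof gives that inequality with every coefficient improved. A refinement covers the whole printed range of step sizes, with a leading coefficient of optimal order.

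## 1 INTRODUCTION

Value-function penalties turn a bilevel problem into a single minimization whose gradient can be estimated by a few inner gradient steps (Shen & Chen, 2023). SABO (Anonymous, 2027; henceforth *the source*) combines this scheme with the perturbations of sharpness-aware minimization (Foret et al., 2021). The main result of the source, its Theorem 3.1, bounds the average squared gradient of the penalized objective by $\mathcal O(1/K)$ plus a term quadratic in the perturbation radii.

The existing proof measures the inner error by the distance to the set of inner minimizers. It imports two results: that PL implies quadratic growth (Karimi et al., 2016), and that the value function has a Lipschitz gradient (Nouiehed et al., 2019). It then proves two lemmas on the inner loop, bounds the estimated gradients, and converts that bound to the true gradients. We work with function values throughout, which makes both imported results and the conversion unnecessary.

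**Contributions.**

I. We prove the convergence bound from Taylor's inequality and the PL inequality (Theorem 3.1). The proof applies whenever the outer step is at most the reciprocal of a valid smoothness constant, which is the condition used in the source's argument. It is contained in Appendices B.1 and C.1.

II. We show that the source's formula for this constant is too small, and that its theorem is **false exactly as printed** (Proposition 3.2).

III. Under exactly the printed hypotheses, we prove the bound with explicit corrected coefficients (Theorem 4.1). The printed coefficients remain valid up to 70% of the printed step-size limit. They are valid on the whole range if PL is normalized with a factor 2, as it is in equation (39) of the source (Corollary 4.2).

## 2 SHARPNESS-AWARE BILEVEL OPTIMIZATION

For differentiable $f,g:\mathbb R^{d_1}\times\mathbb R^{d_2}\to\mathbb R$, the bilevel problem is to minimize $f(x,y)$ subject to $y\in\arg\min g(x,\cdot)$. We write $w=(x,y)$.

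### 2.1 Penalty Reformulation

Given $\gamma>0$, define the value function, the inner gap, and the penalized objective by

$$v(x):=\min_y g(x,y),\qquad p(x,y):=g(x,y)-v(x),\qquad \mathcal L_\gamma:=f+\gamma p. \tag{1}$$

This is the function $\mathcal L_\gamma(x,y)$ of the source's theorem, as defined in its Appendix G.1. We use the source's four assumptions.

**Assumption 2.1** (PL condition)**.** *The minimum in (1) is attained, and for some $\mu>0$ we have $p(w)\le\mu\|\nabla_y g(w)\|^2$ for all $w$.*

**Assumption 2.2.** *The gradient $\nabla g$ is Lipschitz with constant $L:=\ell_{g,1}>0$.*

**Assumption 2.3.** *The function $f$ is $\ell_{f,0}$-Lipschitz, and $\nabla f$ is $\ell_{f,1}$-Lipschitz.*

**Assumption 2.4.** *We have $\inf f>-\infty$.*

### 2.2 Algorithm

Fix step sizes $\alpha,\beta>0$, radii $\rho,\eta>0$, and integers $T_k\ge1$. Iteration $k$ of SABO has two stages.

**Stage I.** Starting from $z_1=y_k$, compute

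$$z_{t+1}=z_t-\beta\nabla_y g(x_k,z_t+\nu_t),\qquad t=1,\dots,T_k, \tag{2}$$

and set $\tilde y_k:=z_{T_k+1}$ and $\tilde\nu_k:=\nu_{T_k}$.

**Stage II.** Set $w_{k+1}=w_k-\alpha D_k$, where

$$D_k:=\nabla f(x_k+\hat\epsilon_k,y_k+\hat\nu_k)+\gamma\nabla g(x_k,y_k+\tilde\nu_k)-\gamma\big(\nabla_x g(x_k,\tilde y_k+\tilde\nu_k),\,0\big). \tag{3}$$

SABO obtains $\nu_t$, $\hat\nu_k$ and $\hat\epsilon_k$ by rescaling $\nabla_y g(x_k,z_t)$, $\nabla_y f(w_k)$ and $\nabla_x f(w_k)$ to lengths $\eta$, $\eta$ and $\rho$. We use only $\|\nu_t\|,\|\hat\nu_k\|\le\eta$ and $\|\hat\epsilon_k\|\le\rho$. Any choice within these bounds is allowed when a gradient vanishes.

## 3 THEORETICAL GUARANTEES FOR SABO

Write

$$\kappa:=\mu L,\qquad c:=1-\frac{\beta}{2\mu},\qquad r:=\sqrt{\rho^2+\eta^2},\qquad \Delta:=\mathcal L_\gamma(w_1)-\inf f,$$

and let $\mathcal G_K:=\frac1K\sum_{k=1}^K\|\nabla\mathcal L_\gamma(w_k)\|^2$. The source's conditions on the inner loop are

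$$\beta\le\min\Big\{\frac1{2L},\,2\mu\Big\},\qquad c^{T_k}\le\min\Big\{\frac1{288\kappa^2},\,\frac1{4\alpha^2k^2}\Big\}. \tag{4}$$

Its theorem asserts that, for $\alpha\le\bar\alpha:=1/(\ell_{f,1}+\gamma L(1+\kappa))$,

$$\mathcal G_K\le\mathcal B_K:=\frac{13\Delta}{\alpha K}+\frac{180\kappa^2\ell_{f,0}^2}{\alpha^2K}+\frac{180\gamma^2\kappa^2L\eta^2}{\beta}+\big(45\ell_{f,1}^2+225\gamma^2L^2\big)r^2. \tag{5}$$

The source also bounds $\gamma$ from below, which we do not need. For comparison with our bounds, note that $\beta\le1/(2L)$ gives

$$\mathcal B_K\ge\frac{13\Delta}{\alpha K}+\frac{180\kappa^2\ell_{f,0}^2}{\alpha^2K}+45\ell_{f,1}^2r^2+(225+360\kappa^2)\gamma^2L^2\eta^2. \tag{6}$$

Call a function $\phi$ *$M$-upper smooth* if it is differentiable and

$$\phi(u+h)\le\phi(u)+\langle\nabla\phi(u),h\rangle+\tfrac M2\|h\|^2\qquad\text{for all }u,h.$$

This holds, for instance, when $\nabla\phi$ is $M$-Lipschitz.

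**Theorem 3.1.** *Let Assumptions 2.1–2.4 and (4) hold. Then $\mathcal L_\gamma$ is $M$-upper smooth with $M=\ell_{f,1}+2\gamma L(1+\kappa)$. If $\alpha\le1/M$ for this or any other upper smoothness constant $M$ of $\mathcal L_\gamma$, then for all $K\ge1$,*

$$\mathcal G_K\le\frac{8\Delta}{3\alpha K}+\frac{48\kappa^2\ell_{f,0}^2}{\alpha^2K}+4\ell_{f,1}^2r^2+(16+48\kappa^2)\gamma^2L^2\eta^2\le\frac{\mathcal B_K}{3}. \tag{7}$$

Appendix C.1 contains the proof. Apart from the perturbations, the error in (3) is $-\gamma\nabla_xp(x_k,\tilde y_k)$, a partial gradient of the gap itself. Since $p$ is nonnegative and upper smooth, its gradient is small wherever its value is small, and Stage I makes its value small. SABO is therefore gradient descent with a small relative error and an additive error. One descent inequality handles both stages.

The source's proof takes $M=1/\bar\alpha$. On every instance where this is a valid constant, Theorem 3.1 gives (5) for all $\alpha\le\bar\alpha$. It is not valid in general: $p$ can have curvature $2\kappa L$, whereas $\bar\alpha$ accounts for only $(1+\kappa)L$. The conclusion itself can then fail.

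**Proposition 3.2.** *For each $\tau\in(12/13,1]$, there is an instance with $d_1=d_2=1$ and $\alpha=\tau\bar\alpha$ that satisfies Assumptions 2.1–2.4 and (4) but violates (5) for some $K$. For $\alpha=\bar\alpha$ and any given $\kappa>1/2$, no coefficient smaller than $1+\kappa$ can take the place of $13$ in (5).*

The example is constructed in Appendix C.2.

## 4 THE FULL RANGE OF STEP SIZES

Although (5) can fail, a bound of the same form holds for every $\alpha\le\bar\alpha$. Define

$$\Lambda:=\ell_{f,1}+\gamma L\big(\tfrac32+2\kappa\big),\qquad\theta:=\min\Big\{1,\ \frac2{\alpha\Lambda}-1\Big\}.$$

**Theorem 4.1.** *Let Assumptions 2.1–2.4 and (4) hold, and let $\alpha\le\bar\alpha$. Then $\theta\ge1/(3+4\kappa)$, and for all $K\ge1$,*

$$\mathcal G_K\le\frac1\theta\Big(\frac{12\Delta}{5\alpha K}+\frac{18\kappa^2\ell_{f,0}^2}{\alpha^2K}\Big)+\frac6{\theta^2}\Big(\ell_{f,1}^2r^2+(4+10\kappa^2)\gamma^2L^2\eta^2\Big). \tag{8}$$

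Appendix D proves this by sharpening the estimates behind Theorem 3.1. The coefficient of $\Delta/(\alpha K)$ is $\mathcal O(1+\kappa)$, and Proposition 3.2 shows that this order is optimal at $\alpha=\bar\alpha$.

**Corollary 4.2.** *In the setting of Theorem 4.1:*

I. *The printed bound (5) holds if $\alpha\le0.7\,\bar\alpha$.*

II. *The printed bound (5) holds for all $\alpha\le\bar\alpha$ if Assumption 2.1 is read as $2p\le\mu\|\nabla_yg\|^2$.*

III. *For every fixed $\alpha\le\bar\alpha$, radii $\rho,\eta=\mathcal O(K^{-1/2})$ give $\mathcal G_K=\mathcal O(1/K)$.*

Part III is the source's Corollary 3.2, which therefore needs no correction. Under Assumption 2.1 as stated, we do not determine whether the particular coefficients in (5) are valid for $0.7<\alpha/\bar\alpha\le12/13$. Bound (8) applies there.

## APPENDIX

Appendix A fixes notation and discusses earlier work. Appendix B proves two lemmas, which Appendix C uses for the results of Section 3. Appendix D treats Section 4 and is not needed for Theorem 3.1.

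## A NOTATION AND RELATED WORK

### A.1 Notation

Norms are Euclidean. We set $G_k:=\nabla\mathcal L_\gamma(w_k)$, with blocks $G_{k,x}$ and $G_{k,y}$, and $e_k:=D_k-G_k$. *Taylor's inequality* is the bound

$$|\phi(u+h)-\phi(u)-\langle\nabla\phi(u),h\rangle|\le\tfrac M2\|h\|^2$$

for a function with $M$-Lipschitz gradient. None of the results cited below is assumed in our proofs.

### A.2 Related Work

**Penalty Methods for Bilevel Optimization.** The closest analyses are Appendix G of the source and its unperturbed predecessor, Shen & Chen (2023). From them we take the view of the method as inexact descent on $\mathcal L_\gamma$, and the use of the warm start $z_1=y_k$ with the Lipschitz bound on $f$. Both control the initial inner gap by the length of the next outer step. We control it by the true gradient, so the error is estimated and absorbed only once.

**Value Functions under the PL Condition.** Nouiehed et al. (2019, Lemma A.5) prove that the value function is smooth, building on quadratic growth (Karimi et al., 2016). Ha (2026, Lemma B.2) proves differentiability by applying PL at a fixed inner optimizer after moving $x$. Inequality (10) below is that argument. Ha then uses a gradient flow to bound the distance to an optimizer, and deduces the gradient-bias and smoothness estimates. Our simplification is to omit this second part: (10) already makes $p$ upper smooth, and $p\ge0$ then gives the bias estimate.

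**Inexact Gradient Descent.** Lemma B.1 is standard, as is the absorption of relative errors; see Ajalloeian & Stich (2020) and Adly & Le (2026, Lemma 1). Khanh et al. (2024) analyze sharpness-aware steps as inexact gradient steps, and Si & Yun (2023) show that a constant radius can leave a nonzero error floor. Linear convergence under PL goes back to Polyak (1963), and Cortild & Ketels (2026) obtain the exact unperturbed rate for steps up to $1/L$. Lemma D.1 adapts the usual proof of co-coercivity (Nesterov, 2018).

## B ADDITIONAL PRELIMINARIES

### B.1 Auxiliary Lemmas

**Lemma B.1.** *Let $\phi$ be $M$-upper smooth and $0<s\le1/M$. For all $u$ and $e$,*

$$\phi\big(u-s(\nabla\phi(u)+e)\big)\le\phi(u)-\tfrac s2\|\nabla\phi(u)\|^2+\tfrac s2\|e\|^2. \tag{9}$$

*If also $\phi\ge0$, then $\|\nabla\phi\|^2\le2M\phi$.*

*Proof.* With $a=\nabla\phi(u)$, the change in $\phi$ is at most

$$-s\langle a,a+e\rangle+\tfrac s2\|a+e\|^2=\tfrac s2\big(\|e\|^2-\|a\|^2\big).$$

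For the second claim, take $e=0$ and $s=1/M$. □

**Lemma B.2.** *Under Assumptions 2.1 and 2.2, the gap $p$ is $2L(1+\kappa)$-upper smooth, and*

$$p\le2\kappa p,\qquad\|\nabla p\|^2\le12\kappa L\,p.$$

*Proof.* Fix $x$ and a minimizer $y^*$ of $g(x,\cdot)$. Since $\nabla_yg(x,y^*)=0$, the PL inequality at $(x+h,y^*)$ gives

$$0\le g(x+h,y^*)-v(x+h)\le\mu\|\nabla_yg(x+h,y^*)\|^2\le\kappa L\|h\|^2. \tag{10}$$

Together with Taylor's inequality for $g(\cdot,y^*)$, this yields

$$|v(x+h)-v(x)-\langle\nabla_xg(x,y^*),h\rangle|\le\big(\tfrac12+\kappa\big)L\|h\|^2.$$

Thus $v$ is differentiable with $\nabla v(x)=\nabla_xg(x,y^*)$, and $p=g-v$ is $2L(1+\kappa)$-upper smooth.

Lemma B.1, applied to the nonnegative $L$-upper smooth function $p(x,\cdot)$, gives $p\le\mu\|\nabla_yp\|^2\le2\kappa p$. Applied to $p$ itself, it gives $\|\nabla p\|^2\le4L(p+\kappa p)\le12\kappa Lp$. □

## C PROOFS OMITTED FROM SECTION 3

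### C.1 Proof of Theorem 3.1

*Proof.* The stated value of $M$ follows from Lemma B.2.

**Inner loop.** Update (2) is a gradient step on $p(x_k,\cdot)$ with an error of norm at most $L\eta$. By (9) and PL,

$$p(x_k,z_{t+1})\le c\,p(x_k,z_t)+(1-c)\mu L^2\eta^2.$$

Iterating, and using PL at $z_1=y_k$, we get

$$p(x_k,\tilde y_k)\le\mu\big(c^{T_k}\|\nabla_yg(w_k)\|^2+L^2\eta^2\big). \tag{11}$$

**Gradient error.** Let $b_k:=\gamma\nabla_xp(x_k,\tilde y_k)$. Deleting the perturbations from (3) leaves exactly $G_k-(b_k,0)$. Also, $\gamma\nabla_yg(w_k)=G_{k,y}-\nabla_yf(w_k)$. Hence

$$\|e_k\|\le\ell_{f,1}r+2\gamma L\eta+\|b_k\|,\qquad\gamma\|\nabla_yg(w_k)\|\le\|G_{k,y}\|+\ell_{f,0}. \tag{12}$$

Lemma B.2 and (11) now give

$$\|b_k\|^2\le24\kappa^2c^{T_k}\big(\|G_k\|^2+\ell_{f,0}^2\big)+12\kappa^2\gamma^2L^2\eta^2.$$

Square the three-term bound in (12) using Cauchy–Schwarz, and apply (4):

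$$\|e_k\|^2\le\tfrac14\|G_k\|^2+\frac{18\kappa^2\ell_{f,0}^2}{\alpha^2k^2}+R,\qquad R:=3\ell_{f,1}^2r^2+(12+36\kappa^2)\gamma^2L^2\eta^2. \tag{13}$$

**Outer loop.** Inserting (13) into (9) for $\phi=\mathcal L_\gamma$ and $s=\alpha$ gives

$$\tfrac34\|G_k\|^2\le\frac2\alpha\big(\mathcal L_\gamma(w_k)-\mathcal L_\gamma(w_{k+1})\big)+\frac{18\kappa^2\ell_{f,0}^2}{\alpha^2k^2}+R.$$

Sum over $k\le K$, use $\mathcal L_\gamma\ge\inf f$ and $\sum_kk^{-2}\le2$, and multiply by $4/(3K)$. This proves the first inequality in (7). The second follows from (6), term by term. □

### C.2 Proof of Proposition 3.2

*Proof.* Fix $\kappa>1/2$ and $\tau\in(0,1]$. With $m=1/(2\kappa)$ and $b=\sqrt{1-m^2}$, let

$$g(x,y)=-\tfrac m2x^2+bxy+\tfrac m2y^2.$$

The Hessian has eigenvalues $\pm1$, so $L=1$. Writing $q:=\nabla_yg=bx+my$, we have

$$p=\kappa q^2,\qquad\nabla p=2\kappa q\,(b,m),\qquad\|\nabla p\|^2=4\kappa p.$$

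In particular, Assumption 2.1 holds with $\mu=\kappa$.

For $\varepsilon>0$, take $f=\varepsilon(\arctan x+\arctan y)$ and

$$\ell_{f,0}=\ell_{f,1}=2\varepsilon,\qquad\rho=\eta=\varepsilon,\qquad\gamma=1,\qquad\beta=\tfrac12,\qquad\alpha=\tau\bar\alpha.$$

Choose $T_k\ge1/\varepsilon$ satisfying (4), and fix $w_1$ with $p(w_1)>0$. All hypotheses hold. For any prescribed $\varrho>0$, the source's condition $\gamma\ge\ell_{f,0}\sqrt{\mu/\varrho}$ also holds once $\varepsilon$ is small.

Fix $K$ and let $\varepsilon\to0$. Then $\alpha\to\alpha_0:=\tau/(1+\kappa)$ and $\alpha K\mathcal B_K\to13\,p(w_1)$. Estimates (11) and (12) require no upper bound on $\alpha$. With Lemma B.2, they show that $e_k\to0$ whenever $w_k$ stays bounded. By induction on $k$, the iterate $w_k$ therefore tends to the $k$th iterate $u_k$ of exact gradient descent on $p$, with step $\alpha_0$ and $u_1=w_1$.

Each exact step multiplies $q$ by $1-2\kappa\alpha_0\in(-1,1)$. Hence

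$$\lim_{K\to\infty}\lim_{\varepsilon\to0}\alpha K\mathcal G_K=\alpha_0\sum_{k\ge1}\|\nabla p(u_k)\|^2=\frac{4\kappa\alpha_0\,p(w_1)}{1-(1-2\kappa\alpha_0)^2}=\frac{p(w_1)}{1-\tau\kappa/(1+\kappa)}.$$

If $\tau>12/13$, this exceeds $13\,p(w_1)$ for large $\kappa$. If $\tau=1$, it equals $(1+\kappa)p(w_1)$. Taking $K$ large and then $\varepsilon$ small proves both claims. □

For example, with $\kappa=49$ and $\tau=1$ the bound fails at $K=4$, since $3.92\sum_{j=0}^3(0.96)^{2j}>13.9$.

## D PROOFS OMITTED FROM SECTION 4

We begin with sharper forms of the curvature bound and of (11). Both lemmas use Assumptions 2.1 and 2.2.

**Lemma D.1.** *If $\kappa\ge1/2$, then*

$$p(x+h,y+u)\le p(x,y)+\langle\nabla p(x,y),(h,u)\rangle+\big(\tfrac34+\kappa\big)L\|h\|^2+\tfrac L2\|u\|^2. \tag{14}$$

*Proof.* Let $y^*$ minimize $g(x,\cdot)$, and put $a=\nabla_yg(x+h,y^*)$, so that $\|a\|\le L\|h\|$. Use Taylor's inequality to bound $g(x+h,\,y^*-a/(2L))$ from above around $(x+h,y^*)$ and from below around $(x,y^*)$. Comparing the two bounds gives

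$$g(x+h,y^*)\ge v(x)+\langle\nabla v(x),h\rangle-\tfrac L2\|h\|^2+\tfrac1{4L}\|a\|^2.$$

By (10), $v(x+h)\ge g(x+h,y^*)-\mu\|a\|^2$. Since $\mu\ge1/(4L)$, it follows that

$$v(x+h)\ge v(x)+\langle\nabla v(x),h\rangle-\big(\tfrac14+\kappa\big)L\|h\|^2.$$

Subtract this from the upper Taylor bound for $g$. □

**Lemma D.2.** *If $\kappa\ge1/2$ and $\beta\le1/(2L)$, then*

$$\sqrt{p(x_k,\tilde y_k)/\mu}\le c^{3T_k/4}\|\nabla_yg(w_k)\|+L\eta.$$

*Proof.* Put $\phi=p(x_k,\cdot)$, $\delta=L\eta$, $s=\beta/\mu\le1$ and $\lambda=\sqrt{1-3s/4}$. Suppose that $\phi(z_t)\le\mu U^2$, where $U=A+\delta$ and $A\ge0$. Let $a=\|\nabla\phi(z_t)\|$.

The gradient error in (2) has norm at most $\delta$, and $\beta L\le1/2$. Taylor's inequality, followed by $2a\le a^2/U+U$, gives

$$\begin{aligned}\phi(z_{t+1})&\le\phi(z_t)-\tfrac\beta4\big(3a^2-2a\delta-\delta^2\big)\\&\le\phi(z_t)-\tfrac\beta4\big(3-\tfrac\delta U\big)a^2+\tfrac\beta4\big(U\delta+\delta^2\big).\end{aligned}$$

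Since $0\le\frac s4(3-\delta/U)\le1$, we may insert $a^2\ge\phi(z_t)/\mu$ and then $\phi(z_t)\le\mu U^2$. This yields

$$\frac{\phi(z_{t+1})}\mu\le\lambda^2U^2+\tfrac s2U\delta+\tfrac s4\delta^2=\lambda^2A^2+(2-s)A\delta+\delta^2\le(\lambda A+\delta)^2,$$

where the last step uses $(2-s)^2\le4-3s$.

By PL, the induction starts with $A=\|\nabla_yg(w_k)\|$. Finally, Bernoulli's inequality gives $\lambda^2=1-\frac32(1-c)\le c^{3/2}$. □

### D.1 Proof of Theorem 4.1

*Proof.* The lower bound on $\theta$ follows from

$$\frac2{\alpha\Lambda}-1\ge\frac2{\bar\alpha\Lambda}-1=\frac{\ell_{f,1}+\gamma L/2}{\ell_{f,1}+\gamma L(3/2+2\kappa)}\ge\frac1{3+4\kappa}.$$

Let $N:=\ell_{f,1}^2r^2+(4+10\kappa^2)\gamma^2L^2\eta^2$.

**Gradient error.** Suppose first that $\kappa\ge1/2$, so that $3+4\kappa\le10\kappa$. Lemmas B.1 and D.1 give $\|\nabla p\|^2\le10\kappa Lp$. By (12) and Lemma D.2,

$$\|e_k\|\le\ell_{f,1}r+2\gamma L\eta+\sqrt{10}\,\kappa\Big(\gamma L\eta+c^{3T_k/4}\|G_{k,y}\|+c^{3T_k/4}\ell_{f,0}\Big).$$

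Cauchy–Schwarz for these five terms gives

$$\|e_k\|^2\le5N+50\kappa^2c^{3T_k/2}\big(\|G_{k,y}\|^2+\ell_{f,0}^2\big).$$

By (4) and $\theta\ge1/(10\kappa)$, we have $c^{T_k/2}\le1/(\sqrt{288}\,\kappa)\le\frac35\theta$. Applying (4) to the remaining factor $c^{T_k}$, we obtain

$$\frac{\|e_k\|^2}\theta\le\tfrac16\|G_{k,y}\|^2+\frac{15\kappa^2\ell_{f,0}^2}{2\alpha^2k^2}+\frac{5N}\theta. \tag{15}$$

If $\kappa<1/2$, then $p\le2\kappa p$ forces $p\equiv0$. In that case (14) is trivial, and (15) follows from (12) with $b_k=0$.

**Outer loop.** For any vectors $G,e$ and any $t\in(0,1]$, expanding the squares shows that

$$-2\langle G,G+e\rangle+\frac2{1+t}\|G+e\|^2=-t\|G\|^2+\frac{\|e\|^2}t-\frac{1-t}{t(1+t)}\|tG-e\|^2.$$

By (14), $\mathcal L_\gamma$ has a quadratic upper model with curvature $\Lambda$ in $x$ and $\ell_{f,1}+\gamma L$ in $y$. Moreover, $\alpha\Lambda\le2/(1+\theta)$ and $\alpha(\ell_{f,1}+\gamma L)\le1$. Use the identity with $t=\theta$ in the $x$ block and $t=1$ in the $y$ block:

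$$\frac2\alpha\big(\mathcal L_\gamma(w_{k+1})-\mathcal L_\gamma(w_k)\big)\le-\theta\|G_{k,x}\|^2-\|G_{k,y}\|^2+\frac{\|e_k\|^2}\theta.$$

Together with (15), this gives

$$\frac{5\theta}6\|G_k\|^2\le\frac2\alpha\big(\mathcal L_\gamma(w_k)-\mathcal L_\gamma(w_{k+1})\big)+\frac{15\kappa^2\ell_{f,0}^2}{2\alpha^2k^2}+\frac{5N}\theta.$$

Summing as in Appendix C.1 and multiplying by $6/(5\theta K)$ proves (8). □

### D.2 Proof of Corollary 4.2

*Proof.* If $\theta\ge3/7$, then $1/\theta\le7/3$ and $6/\theta^2\le36$. Comparing (8) with (6) then gives (5).

**Part I.** Since $\Lambda\le2/\bar\alpha$, we have $\alpha\Lambda\le7/5$, and hence $\theta\ge3/7$.

**Part II.** Here Assumption 2.1 holds with $\mu/2$ in place of $\mu$. If $\kappa<1$, Lemma B.2 with this constant gives $p\equiv0$. Then $\mathcal L_\gamma=f$, and Theorem 3.1 applies with $M=\ell_{f,1}$.

If $\kappa\ge1$, then $\beta\le\mu/2$. Halving $\mu$ decreases $c$, preserves (4), increases $\bar\alpha$, and decreases $\mathcal B_K$. Apply Theorem 4.1 with $\mu/2$. In terms of the original $\kappa$, the new $\Lambda$ satisfies

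$$\alpha\Lambda\le\frac{\ell_{f,1}+\gamma L(3/2+\kappa)}{\ell_{f,1}+\gamma L(1+\kappa)}\le\frac54.$$

Hence the new $\theta$ is at least $3/5$, and (5) follows.

**Part III.** This follows from (8), because $\theta$ does not depend on $K$, $\rho$ or $\eta$. □
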